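# Characterization of asymptotic efficiency for smoothed empirical distribution functions and quantiles under φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i\}$ be a stationary sequence with $\sum k^2\varphi^{1/2}(k)<\infty$ whose distribution function $F$ has a positive smooth density on $[0,1]$. Kernel smoothing with negligible bias does not change the limit law of the empirical distribution function, and for independent observations this law is optimal. For every such sequence we determine the best asymptotic variance and the best rate for estimating $F(x)$ locally uniformly over φ-mixing alternatives with smooth marginals. This gives a necessary and sufficient condition for smoothed empirical distribution functions and smoothed sample quantiles to be efficient. The condition holds when all pairs of observations have square integrable densities, and for reversible Markov chains. It fails for certain uniformly ergodic chains with singular transitions, where smoothness improves the rate from $n^{-1/2}$ to $n^{-1}\log n$. For Hölder smoothness $r>3$ we also construct a single estimator which, with probability tending to one, is nowhere worse than the kernel estimator, and whose uniform error is $O(n^{-(r-1)/(r+1)}\log^4n)$ on a family of such chains.

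*AMS classification:* Primary 62G20; secondary 60F05; 62G05

*Keywords:* Smoothed empirical processes; Smoothed sample quantiles; Convolution theorem; φ-mixing

## 1. Introduction

Let $\{X_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence with law $P$, d.f. $F$ and density $f$. Put $\mathscr F_j=\sigma(X_i,\ i\le j)$ and
$$\varphi(k)=\sup\{|P(B\mid A)-P(B)|:\ A\in\mathscr F_0,\ P(A)>0,\ B\in\sigma(X_i,\ i\ge k)\}.$$
We work under the condition
$$\sum_{k\ge1}k^2\varphi^{1/2}(k)<\infty. \tag{1.1}$$

Let $F_n$ be the empirical d.f. Its smoothed version (Nadaraya, 1964) and the corresponding estimator of the quantile $\xi_p$ are
$$\widehat F_n(x)=n^{-1}\sum_{i=1}^nK((x-X_i)/a_n),\qquad \hat\xi_{np}=\inf\{x:\widehat F_n(x)\ge p\},$$
where $K$ is a continuous d.f. and $a_n\downarrow0$. For bounded functions $g,u$ write
$$\Gamma(g,u)=\sum_{k\in\mathbb Z}\operatorname{Cov}(g(X_0),u(X_k)),\qquad \Gamma(g)=\Gamma(g,g).$$
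Let $\psi_x(y)=\mathbf 1\{y\le x\}$ and $\sigma^2(x)=\Gamma(\psi_x)$. By Theorem 22.1 of Billingsley (1968), $n^{1/2}(F_n-F)$ converges weakly to a centered Gaussian process $U(F)$ with covariance $\Gamma(\psi_x,\psi_y)$.

Degenhardt, Puri, Sun and van Zuijlen (1996), extending Yukich (1992), gave necessary and sufficient conditions on the bandwidth for $\widehat F_n$ and $\hat\xi_{np}$ to have the same limits as the unsmoothed estimators under (1.1). Their reason for smoothing was that knowledge of the smoothness of $F$ should lead to better estimates. This raises the question whether $U(F)$ is the best limit that such knowledge permits.

For independent observations it is. The empirical d.f. is asymptotically optimal (Dvoretzky, Kiefer and Wolfowitz, 1956; Beran, 1977), and remains so in sufficiently rich submodels such as Hölder classes (Millar, 1979; Bickel et al., 1993). Smoothing then gains only in the second order (Falk, 1983; Golubev and Levit, 1996). First order gains are known under the much stronger restriction that $f$ is band-limited (Berg and Politis, 2009; Chacón, Monfort and Tenreiro, 2014).

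For Markov chains with unrestricted marginal, efficiency of $F_n$ was proved by Penev (1991) and by Greenwood and Wefelmeyer (1995). The work closest to ours is that of Kessler, Schick and Wefelmeyer (2001), who treat Markov chains whose marginal lies in a parametric family. These results rest on perturbations of the transition kernel.

Dependence offers a further use for smoothness. A rapidly oscillating function has mean almost zero under every smooth density, but it may be correlated with $\psi_x$ at another time. Consider the chain on $[0,1]$ with transition density $1+\cos(2\pi my)\cos(\pi z)$. Replacing $\psi_{1/2}(y)$ by $\psi_{1/2}(y)-\pi^{-1}\cos(2\pi my)$ lowers the asymptotic variance from $\frac14$ to $\frac14-\frac1{2\pi^2}$, at the cost of a bias $O(1/m)$ for Lipschitz densities. In this example the saving is useful only while $n\ll m^2$.

In this paper we determine exactly how much of such a saving survives as $n\to\infty$, for every sequence satisfying (1.1) with a positive smooth density on $[0,1]$. Estimators are required to converge locally uniformly, in the sense of Section 2. The best variance and the best rate turn out to depend on $P$ only through $\Gamma$, that is, only through the limit process $U(F)$. The saving can be the whole variance, and the rate can be almost $n^{-1}$. The main tool, Lemma 3.3, perturbs $P$ into a stationary φ-mixing law with an exactly prescribed marginal. It needs neither a likelihood nor a Markov property.

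Section 2 contains the results and Section 3 their proofs.

## 2. Results

Functions are defined on $[0,1]$, integrals are with respect to Lebesgue measure, and $\|\cdot\|$ is the essential supremum norm. Let $r=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. We write $\|h\|_r$ for the largest of $\|h\|,\dots,\|h^{(m)}\|$ and the $\alpha$-Hölder constant of $h^{(m)}$. Bias is measured by
$$\|g\|_{-r}=\sup\Big\{\Big|\int gh\Big|:\ \int h=0,\ \|h\|_r\le1\Big\}.$$
Fix $\beta\in(0,\infty]$. We use the following conditions.

**(A)** $P$ satisfies (1.1), and $f$ is a density on $[0,1]$ with $\min f>0$ and $\|f\|_r<\infty$ for all $r<\beta$.

**(B)** Either $\int|t|\,dK(t)<\infty$ and $n^{1/2}a_n\to0$, or else $\beta>1$, $\int t\,dK(t)=0$, $\int t^2dK(t)<\infty$ and $n^{1/4}a_n\to0$.

Let $P_n$ be stationary laws, each satisfying (1.1), with marginal densities $f_n$ on $[0,1]$ and d.f.'s $F^{(n)}$. We call $\{P_n\}$ a *local sequence* at $P$ if

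(i) $\sup_n\varphi_{P_n}(k)\to0$ as $k\to\infty$;

(ii) $\|f_n-f\|_r\to0$ for every $r<\beta$;

(iii) $P_n(E_n)\to0$ implies $P(E_n)\to0$, for events $E_n\in\sigma(X_1,\dots,X_n)$.

An estimator $T_n=T_n(X_1,\dots,X_n)$ of $F(x)$ is *regular* at $P$ if $n^{1/2}(T_n-F^{(n)}(x))$ has one and the same limit law under all local sequences. The definition for vectors and quantiles is analogous. A regular estimator is *efficient* if its limit law is a convolution factor of the limit law of every regular estimator.

For estimators of the form $n^{-1}\sum K_n(X_i)$ we introduce the condition

**(K$_x$)** $\|K_n\|=o(n^{1/2})$, $\int K_n=x+o(n^{-1/2})$, and $\|K_n-\psi_x\|_{-r}=o(n^{-1/2})$ for some $r<\beta$.

Under (B), Taylor's formula shows that $K_n(y)=K((x-y)/a_n)$ satisfies (K$_x$), locally uniformly in $x\in(0,1)$. Define
$$\tau^2(x)=\inf\Big\{\limsup_{n\to\infty}\Gamma(K_n):\ \{K_n\}\text{ satisfies (K}_x)\Big\}\le\sigma^2(x). \tag{2.1}$$
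Our first theorem says that this quadratic problem gives the bound for all regular estimators, linear or not.

**Theorem 2.1.** *Suppose that* (A) *holds and let $0<x<1$.*

(a) *The limit law of every regular estimator of $F(x)$ is of the form $\mathrm N(0,\tau^2(x))*M$.*

(b) *If $\{K_n\}$ satisfies* (K$_x$) *and $\Gamma(K_n)\to v<\infty$, then $n^{-1}\sum K_n(X_i)$ is regular with limit $\mathrm N(0,v)$. Every $v$ with $\tau^2(x)<v\le\sigma^2(x)$ occurs.*

(c) *Under* (B), *$\widehat F_n(x)$ is efficient iff $\tau(x)=\sigma(x)$, and this holds iff*
$$\forall r<\beta:\quad\liminf_{n\to\infty}\ \sup_{0<\|u\|<\infty}\frac{|\Gamma(\psi_x,u)|}{\Gamma(u)^{1/2}+n^{-1/2}\|u\|+n^{1/2}\|u\|_{-r}}=0. \tag{2.2}$$

The corresponding statement for quantiles is as follows.

**Theorem 2.2.** *Suppose that* (A) *holds and let $0<p<1$. Then $\tau^2(\xi_p)/f^2(\xi_p)$ is the largest $v$ such that $\mathrm N(0,v)$ is a factor of the limit law of every regular estimator of $\xi_p$. Under* (B), *$\hat\xi_{np}$ is efficient iff* (2.2) *holds with $x=\xi_p$.*

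When $\tau(x)=0$, one wants to know the rate. Put
$$\rho_{n,r}(x)=\inf_g\big\{n^{-1/2}\Gamma(g)^{1/2}+n^{-1}\|g\|+\|g-\psi_x\|_{-r}\big\},$$
the infimum being over bounded $g$. This quantity is at least $n^{-1}\|\psi_x\|_{-r}$ and at most $O(n^{-1/2})$.

**Theorem 2.3.** *Suppose that* (A) *holds, and let $0<x<1$ and $w_n>0$. There is an estimator with $T_n-F^{(n)}(x)=O_{P_n}(w_n)$ for every local sequence iff $\rho_{n,r}(x)=O(w_n)$ for some $r<\beta$.*

Next we give conditions under which the whole process $U(F)$ is optimal.

**Theorem 2.4.** *Suppose that* (A) *and one of the following hold:*

(a) *$(X_0,X_k)$ has a square integrable density for every $k\ge1$;*

(b) *$\{X_i\}$ is a reversible Markov chain;*

(c) *the smoothness requirement* (ii) *is deleted from the definition of a local sequence.*

*Let $T_n(\cdot)$ be a right-continuous estimator of $F$ such that every vector $(T_n(x_j))_{j\le d}$ is regular. Then the limit law of this vector has the law of $(U(F(x_j)))_{j\le d}$ as a factor, and for all $z>0$,*
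$$\liminf_{n\to\infty}P\Big(n^{1/2}\sup_x|T_n(x)-F(x)|>z\Big)\ge \mathbb P(\|U\|>z).$$

By part (c), any improvement on $U(F)$ is due to smoothness. The next theorem shows that any positive amount of smoothness can produce one.

**Theorem 2.5.** *For every $\beta>0$ and every $f$ as in* (A) *there is a stationary Markov chain with marginal density $f$ and exponentially decreasing $\varphi$ such that, for all $0<x<1$ and $r>0$,*
$$\sigma(x)>0,\qquad\tau(x)=0,\qquad\rho_{n,r}(x)=O(n^{-1}\log n).$$

The optimal kernels in these theorems depend on $P$. We finally construct an estimator that does not. Call two closed intervals $I,I'\subset[0,1]$ with endpoints in $n^{-3}\mathbb Z$ *balanced* if
$$\max_{m\le n}\Big|\sum_{i=1}^m(\mathbf 1_I-\mathbf 1_{I'})(X_i)\Big|\le\log n.$$
Fix $r>3$. Let $\mathscr G_n$ be the set of d.f.'s $G$ on $[0,1]$ whose density satisfies $\|G'\|_r\le\log n$ and
$$\Big|\int_IG'-\int_{I'}G'\Big|\le n^{-1}\log^3n\quad\text{for all balanced pairs } I,I'.$$
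Let $\underline G_n$ and $\overline G_n$ be the pointwise infimum and supremum of $\mathscr G_n$, taken to be $0$ and $1$ if the set is empty. Define
$$\widetilde F_n=\max\{\underline G_n,\min(\widehat F_n,\overline G_n)\}.$$

**Theorem 2.6.** *Let $3<r<\beta$.*

(a) *For all $k$ and $L$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and every stationary sequence on $[0,1]$ with $\varphi(k)\le1/8$ and $\|f\|_r\le L$, with probability at least $1-\exp(-c\log^2n)$,*
$$F\in\mathscr G_n\quad\text{and}\quad|\widetilde F_n(x)-F(x)|\le|\widehat F_n(x)-F(x)|\ \text{ for all }x\in[0,1].$$

(b) *There is a stationary Markov chain $\{V_i\}$, with uniform marginal and exponentially decreasing $\varphi$, with the following property. For every $f$ as in* (A), *the law $P$ of $\{F^{-1}(V_i)\}$ has $\sigma(x)>0$ on $(0,1)$, and under every local sequence at $P$, with probability tending to one,*
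$$\|\widetilde F_n-F^{(n)}\|\le\|\overline G_n-\underline G_n\|\le C_{f,r}\,n^{-(r-1)/(r+1)}\log^4n.$$

**Remark.** Local sequences need not satisfy (1.1) uniformly in $n$, and the contiguity in (iii) is one-sided. Regularity in our sense is therefore more demanding than regularity along the usual smooth parametric submodels, although $F_n(x)$ and, under (B), $\widehat F_n(x)$ and $\hat\xi_{np}$ have it. The chains of Theorems 2.5 and 2.6 are specially constructed and have singular transitions; by Theorem 2.4(a), some irregularity is unavoidable. We do not claim that one estimator attains $\tau^2(x)$ at every $P$.

## 3. Proofs

Write $S_m(g)=\sum_{i=1}^mg(X_i)$, $\bar g=g-\int gf$ and
$$|g|_n=(n\Gamma(g))^{1/2}+\|g\|.$$
We call $g$ centered if $g=\bar g$. Random variables separated by a gap $k$ have correlation at most $2\varphi^{1/2}(k)$ in absolute value (Billingsley, 1968, Section 20). Hence $\Gamma$ is a bounded nonnegative form on $L^2(F)$, and uniformly in $m$,
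$$\operatorname{Cov}(S_m(g),S_m(u))=m\Gamma(g,u)+O(\|g\|\,\|u\|). \tag{3.1}$$

The following device will be called *trimming*. If $\|g_n\|\to0$, choose $k_n\to\infty$ with $k_n(\|g_n\|+1/n)\to0$. Deleting $k_n$ terms changes a sum of $g_n$ by $o(1)$. Moreover, under (i), finitely many groups of observations separated by gaps $k_n$ are within $o(1)$ in total variation of being independent.

A local sequence constructed only along a subsequence is completed by setting $P_n=P$ for the other $n$.

The first lemma is of a familiar kind, cf. Samur (1984) and Peligrad (1985).

**Lemma 3.1.** (a) *Consider a stationary sequence with $\varphi(k)\le1/8$ under which $g$ has mean zero. Put $a=\max_{m\le N}(\mathbb ES_m(g)^2)^{1/2}+k\|g\|$. Then*
$$\mathbb P\Big(\max_{m\le N}|S_m(g)|>11aj\ \Big|\ \mathscr F_0\Big)\le3^{-j},\qquad j=1,2,\dots$$

(b) *Let stationary laws $P_n$ satisfy* (i). *Suppose that $\|g_n\|\to0$ and that, under $P_n$, $g_n$ has mean zero and $\max_{m\le n}\operatorname{Var}S_m(g_n)\to v<\infty$. Then the sums of $g_n$ over finitely many disjoint blocks of lengths $\sim t_jn$ are asymptotically independent and $\mathrm N(0,t_jv)$.*

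**Proof.** (a) Dropping $k-1$ terms and using Chebyshev's inequality, we get $\mathbb P(|S_N-S_i|>5a\mid\mathscr F_i)\le\frac1{16}+\frac18<\frac14$ for $0\le i\le N$. By Ottaviani's first passage argument, the conditional probability that the sums move by more than $10a$ between times $i$ and $N$ is at most $\frac14/\frac34=\frac13$. Apply this at the successive times of such moves. Each overshoot is at most $a$.

(b) Trimming gives the asymptotic independence. It also shows that $W_n(m)=\operatorname{Var}S_m(g_n)$ satisfies $W_n(m+m')=W_n(m)+W_n(m')+o(1)$ uniformly for $m,m'=O(n)$. As $W_n\ge0$, this forces $W_n(m)=vm/n+o(1)$ uniformly in the same range. Split a block into $J$ nearly equal parts. By (a), the sum over each part has fourth moment $O(J^{-2})+o(1)$. Let $n\to\infty$, then $J\to\infty$, and use Lyapunov's theorem. □

We now construct the perturbations. Let $Q_n$ be the following stationary law: cut the time axis after each integer independently with probability $1/n$, and fill the resulting blocks with independent stretches of $P$. This law has marginal $f$, its mixing coefficients are at most $\varphi$, and it satisfies (3.1), with the same $\Gamma$, for $m\le n$.

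Apply Lemma 3.1(a) to successive stretches of length $n$. We find $\delta>0$ such that, under both $P$ and $Q_n$,
$$\mathbb E(e^{zS_m(g)}\mid\mathscr F_0)\le e^{(1+m/n)/10},\qquad|z|\le4,\ m\ge0, \tag{3.2}$$
for all centered $g$ with $|g|_n\le\delta$.

Let $\ell$ be geometric on $\{1,2,\dots\}$ with mean $n$, independent of a sequence with law $P$. For $g$ as above, define $\Lambda_n(g)$ by
$$\mathbb EZ=1,\qquad Z=\exp\{S_\ell(g)-\ell\Lambda_n(g)\}.$$
We have $\mathbb Ee^{c\ell/n}\le(1-c)^{-1}$ for $c<1$. Jensen's inequality and (3.2) therefore give a unique solution, and
$$0\le n\Lambda_n(g)\le\tfrac3{10},\qquad\mathbb E(Z^4\mid\mathscr F_0)\le2,\qquad\mathbb E(Z^{-1}\mid\mathscr F_0)\le2. \tag{3.3}$$

Weight the law of the block $(\ell,X_1,\dots,X_\ell)$ by $Z$, and let $Q_{n,g}$ be the stationary concatenation of independent blocks with this law. Thus the block containing a given time is size-biased, and that time is uniformly placed in it. In particular $Q_{n,0}=Q_n$. This way of tilting regeneration cycles comes from large deviation theory, see Ney and Nummelin (1987).

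The marginal density $q_g$ of $Q_{n,g}$ is given by
$$\int uq_g=\mathbb E[ZS_\ell(u)]\big/\mathbb E[Z\ell]. \tag{3.4}$$
The functional $\Lambda_n$ is convex by Hölder's inequality, and lower semicontinuous in $L^2$ by Fatou's lemma. If $|g|_n<\delta$ and $u$ is bounded and centered, the implicit function theorem gives
$$\frac d{dt}\Lambda_n(g+tu)\Big|_{t=0}=\int uq_g. \tag{3.5}$$

**Lemma 3.2.** *Let $g_n$ be centered, with $|g_n|_n\le\delta$ and $\|g_n\|\to0$. Put $v_n=n\Gamma(g_n)$.*

(a) *$n\Lambda_n(g_n)=v_n/2+o(1)$.*

(b) *$n\int uq_{g_n}=n\Gamma(g_n,u)+o(1)|u|_n$, uniformly over bounded centered $u$.*

(c) *Uniformly over $H=H(X_1,\dots,X_n)$ with $|H|\le1$,*
$$\mathbb E_{Q_{n,g_n}}H=\mathbb E_{Q_n}\big[He^{S_n(g_n)-v_n/2}\big]+o(1).$$

(d) *Each $Q_{n,g_n}$ satisfies* (1.1), *and the sequence satisfies* (i) *and* (iii).

**Proof.** Passing to subsequences, we may assume that $v_n\to v$ and $n\Lambda_n(g_n)\to\lambda$.

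(a) The variable $\ell/n$ tends in law to a standard exponential variable $\zeta$. Lemma 3.1(b) and (3.3) give $\mathbb Ee^{(v/2-\lambda)\zeta}=1$, so $\lambda=v/2$. In the same way $\mathbb E[Z\ell]/n\to1$.

(b) Take centered $u_n$ with $|u_n|_n\le1$ and $n\Gamma(g_n,u_n)\to c$. By (a), (3.2), (3.4) and dominated convergence, it suffices to prove that
$$\mathbb E\big[S_m(u_n)e^{S_m(g_n)}\big]\to tc\,e^{tv/2}\quad\text{whenever }m/n\to t\in(0,\infty). \tag{3.6}$$
Note that $\|u_n\|$ need not be small.

Split $[1,m]$ into $J$ nearly equal blocks, and let $A_j$ and $B_j$ be the sums of $u_n$ and $g_n$ over block $j$. By trimming the other blocks, $(A_j,B_j)$ is asymptotically independent of $\sum_{i\ne j}B_i$. The products involved are bounded in $L^{4/3}$, so the left side of (3.6) equals
$$e^{tv(1-1/J)/2}\sum_{j=1}^J\big(\mathbb EA_jB_j+\mathbb EA_jR_j\big)+o(1),\qquad R_j=e^{B_j}-1-B_j.$$
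By (3.1), $\sum_j\mathbb EA_jB_j\to tc$. By Lemma 3.1(b) and (3.2), $\lim_n\mathbb ER_j^2=O(J^{-2})$.

Let $A_j'=\sum_iw_iu_n(X_i)$, where the weights rise linearly from $0$ to $1$ over the first $J$ places of block $j$, fall likewise over the last $J$ places, and vanish outside the block. The difference $A_j-A_j'$ has mean zero and is bounded by $2J$. By trimming it is asymptotically independent of $B_j$, so $\mathbb E(A_j-A_j')R_j\to0$.

If $c_h$ are the autocovariances of $u_n(X_i)$, then
$$\mathbb EA_j'^2=\Gamma(u_n)\sum_iw_i^2-\frac12\sum_hc_h\sum_i(w_{i+h}-w_i)^2.$$
The last inner sum is at most $2h^2/J$, so (1.1) gives $\mathbb EA_j'^2=O(1/J)$. Hence $\limsup_n|\sum_j\mathbb EA_jR_j|=O(J^{-1/2})$. Letting $J\to\infty$ proves (3.6).

(c) Consider the blocks that meet $[1,n]$, together with their positions. Their likelihood ratio under $Q_{n,g_n}$ with respect to $Q_n$ is
$$\frac{ne^{-n\Lambda_n(g_n)}}{\mathbb E[Z\ell]}\ Z^-\,e^{S_n(g_n)}\,Z^+,$$
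where $Z^-$ and $Z^+$ are the products of $\exp\{g_n(X_i)-\Lambda_n(g_n)\}$ over the parts of these blocks to the left and right of $[1,n]$. The three random factors are bounded in $L^4(Q_n)$.

Trim $Z^-$ and $Z^+$. Given the cuts, the variables $Z^-$, $(X_1,\dots,X_n)$ and $Z^+$ are then within $o(1)$ of being independent. Their conditional laws depend on three disjoint, hence independent, sets of cuts. Consequently $\mathbb E_{Q_{n,g_n}}H=b_n\mathbb E_{Q_n}[He^{S_n(g_n)}]+o(1)$, with $b_n$ not depending on $H$. Taking $H=1$ and applying Lemma 3.1(b) to $Q_n$ gives $b_n\to e^{-v/2}$.

(d) If $Q_{n,g_n}(E_n)\to0$, then $Q_n(E_n)\to0$ by (c), because $S_n(g_n)$ is tight under $Q_n$. Since $Q_n(E_n)\ge(1-1/n)^{n-1}P(E_n)$, we obtain (iii).

Let $\omega$ denote the observations up to time $0$ and the cuts between them. Let $P_\omega$ be the law under which $\ell'+1$ is distributed as $\ell$ and, independently, $X_1,X_2,\dots$ have their $P$-conditional law given the observed part of the current block. Given $\omega$, the remainder $(\ell',X_1,\dots,X_{\ell'})$ of that block has density $Z'/\mathbb E_\omega Z'$ with respect to $P_\omega$, where
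$$Z'=\exp\{S_{\ell'}(g_n)-\ell'\Lambda_n(g_n)\}.$$
Later blocks are independent of all this. As in (3.3), $\mathbb E_\omega Z'^4\le2$ and $\mathbb E_\omega Z'\ge\frac12$.

Fix $k$. Up to a factor $1+o(1)$, $Z'$ is a function of $(\ell',X_k,X_{k+1},\dots)$. The laws of this vector under $P_\omega$ and $P_{\omega'}$ are within $2\varphi(k)$ in total variation. The Cauchy–Schwarz inequality therefore yields
$$\limsup_n\varphi_{Q_{n,g_n}}(k)\le C\varphi^{1/2}(k). \tag{3.7}$$

For fixed $n$, the Cauchy–Schwarz inequality also shows that $\ell'$ has an exponential tail, uniformly in $\omega$. The block length is aperiodic and has an exponential tail. Two renewal processes with such delays and increments can be coupled at a time with an exponential tail (see Lindvall, 1992). Thus each $\varphi_{Q_{n,g_n}}$ decreases exponentially. This gives (1.1) and, with (3.7), also (i). □

The marginal $q_g$ is in general not smooth, and the error in Lemma 3.2(b) may be too large to remove by altering a few observations. We remove it by a convex minimization, in the spirit of the $I$-projections of Csiszár (1975).

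**Lemma 3.3.** *Let $\theta_n$ be centered, with $\|\theta_n\|\to0$ and $|\theta_n|_n\le\delta/2$. Let $f_n$ be bounded densities such that*
$$n\int u(f_n-f)=n\Gamma(\theta_n,u)+o(1)|u|_n \tag{3.8}$$
*uniformly over bounded centered $u$. Then, for large $n$, there are stationary laws $P_n$ with marginal density exactly $f_n$ which satisfy* (1.1), (i) *and* (iii), *and such that, uniformly over $H$ as above,*
$$\mathbb E_{P_n}H=\mathbb E_{Q_n}\big[He^{S_n(\theta_n)-n\Gamma(\theta_n)/2}\big]+o(1). \tag{3.9}$$

**Proof.** By (3.8) and Lemma 3.2(b), there are positive $\gamma_n\to0$ with $|n\int u(q_{\theta_n}-f_n)|\le\gamma_n^2|u|_n$ for all bounded centered $u$. Let $u_n$ minimize
$$D_n(u)=n\Lambda_n(\theta_n+u)-n\int uf_n+\gamma_n\|u\|$$
over centered $u$ with $|u|_n\le\delta/2$. A minimizer exists, since $D_n$ is convex and lower semicontinuous on a weakly compact convex subset of $L^2$. Convexity and (3.5) give
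$$0\ge D_n(u_n)-D_n(0)\ge\gamma_n\|u_n\|-\gamma_n^2\delta,$$
so $\|u_n\|\to0$.

Lemma 3.2(a) now applies to $g_n=\theta_n+u_n$. Together with (3.8) it gives
$$0\ge D_n(u_n)-D_n(0)=\tfrac12n\Gamma(u_n)+o(1).$$
Hence $|u_n|_n\to0$, and the constraint is inactive for large $n$. By (3.5), $|n\int u(q_{g_n}-f_n)|\le\gamma_n\|u\|$ for every bounded centered $u$. It follows that
$$\int|q_{g_n}-f_n|\le2\gamma_n/n.$$

By maximal coupling, some Markov kernel carries $q_{g_n}$ to $f_n$ and moves a point drawn from $q_{g_n}$ with probability at most $\gamma_n/n$. Apply this kernel independently to every coordinate of $Q_{n,g_n}$, and call the result $P_n$. This does not increase the mixing coefficients, and it changes the law of $(X_1,\dots,X_n)$ by at most $\gamma_n$ in total variation. The assertions follow from Lemma 3.2(c), (d) and (3.2), since $S_n(u_n)\to0$ in $L^2(Q_n)$. □

Let $n$ run through an infinite set. We say that $\{K_n\}$ has *property* (S) if $\|K_n\|=o(n^{1/2})$, $\Gamma(K_n)$ is bounded, and there are $s_n$ with $\int s_n=0$ such that $\|s_n\|_r=o(n^{1/2})$ for every $r<\beta$ and, uniformly over bounded $u$,
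$$\Big|\Gamma(K_n,u)-\int s_nu\Big|\le o(1)\big(\Gamma(u)^{1/2}+n^{-1/2}\|u\|\big). \tag{3.10}$$

**Lemma 3.4.** *Let $\{K_n^1\},\dots,\{K_n^d\}$ have property* (S) *along the same set. Suppose that $\Gamma(K_n^i,K_n^j)\to\Sigma_{ij}$ and $\Gamma(K_n^i,\psi_{x_j})\to\Sigma_{ij}$. Then $\mathrm N(0,\Sigma)$ is a factor of the limit law of every regular estimator $T_n$ of $(F(x_j))_{j\le d}$.*

**Proof.** We use the classical argument by analytic continuation (see Bickel et al., 1993). For small $t\in\mathbb R^d$, apply Lemma 3.3 with
$$\theta_n=n^{-1/2}\sum_it_i\bar K_n^i,\qquad f_n=f+n^{-1/2}\sum_it_is_n^i.$$
For large $n$, $f_n$ is a density because $\min f>0$. We obtain a local sequence with $n^{1/2}(F^{(n)}(x_j)-F(x_j))\to(\Sigma t)_j$.

The sequence $\{Q_n\}$ is also local. Under it, along a subsequence, the vectors $n^{1/2}(T_n-(F(x_j))_j)$ and $n^{-1/2}(S_n(\bar K_n^i))_i$ converge jointly in law to some $(Y,\Delta)$, with $\Delta\sim\mathrm N(0,\Sigma)$. Regularity, (3.9) and (3.2) give
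$$\mathbb Ee^{iz\cdot Y}=\mathbb E\exp\{iz\cdot(Y-\Sigma t)+t\cdot\Delta-\tfrac12t\cdot\Sigma t\}.$$
The right side is entire in $t$, so the identity holds at $t=-iz$. There it reads $\mathbb Ee^{iz\cdot Y}=e^{-z\cdot\Sigma z/2}\,\mathbb Ee^{iz\cdot(Y-\Delta)}$. □

We also need a consequence of the Hahn–Banach theorem. Let $\Phi$ be a linear functional and $\pi$ a seminorm on $L^\infty$, with $|\Phi(u)|\le\pi(u)+b\|u\|_{-r}$. Then there is an $s$ such that
$$\int s=0,\qquad\|s\|_r\le b,\qquad\Big|\Phi(u)-\int su\Big|\le\pi(u)\ \text{ for all }u. \tag{3.11}$$
Indeed, $\Phi$ is the sum of two functionals bounded by the respective seminorms. The second is $L^2$-continuous, and by separation its representative lies in the closed convex set $\{s:\int s=0,\ \|s\|_r\le b\}$.

**Proof of Theorem 2.1.** Write $\psi=\psi_x$.

(a) Fix $r<r'<\beta$ and $\eta>0$. Put
$$\pi_m(g)=m^{-1/2}\|g\|+m^{1/2}\|g\|_{-r'},\qquad W_m(\lambda)=\min_g\{\Gamma(\psi-g)+\lambda\pi_m(g)\}.$$
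The minimum exists by weak compactness in $L^2$, and it is at most $\sigma^2(x)$. Let $w$ be the increasing limit of $\limsup_mW_m(\lambda)$ as $\lambda\to\infty$.

If $\lambda_m\to\infty$ slowly enough, then $\limsup W_m(\lambda_m)\le w$, and the minimizers satisfy $\pi_m(g_m)\to0$. Thus $\psi-g_m+\int g_m$ satisfies (K$_x$), which shows that $w\ge\tau^2(x)$.

Choose $\lambda$ such that, for infinitely many $m$,
$$W_m(\lambda)>w-\eta\quad\text{and}\quad W_m(2\lambda)<w+\eta.$$
For such $m$, let $g$ attain $W_m(2\lambda)$ and put $K^*=\psi-g$. Since $W_m(\lambda)\le W_m(2\lambda)-\lambda\pi_m(g)$, we have
$$\lambda\pi_m(g)<2\eta,\qquad\tau^2(x)-3\eta\le\Gamma(K^*)\le\sigma^2(x).$$
Minimality gives $|\Gamma(K^*,u)|\le\lambda\pi_m(u)$ for all bounded $u$. Taking $u=g$, we get $|\Gamma(K^*,\psi)-\Gamma(K^*)|<2\eta$.

We use $K^*$ at the sample size $n=\lfloor\eta m/\lambda^2\rfloor$. For large $m$ we have $\|K^*\|\le3(\eta n)^{1/2}$ and
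$$|\Gamma(K^*,u)|\le(\eta/n)^{1/2}\|u\|+2\lambda^2\eta^{-1/2}n^{1/2}\|u\|_{-r'}.$$
By (3.11) there is an $s$ with $\int s=0$, $\|s\|_{r'}=O(n^{1/2})$ and $|\Gamma(K^*,u)-\int su|\le(\eta/n)^{1/2}\|u\|$. Also $\int|s|=O(1)$, because $\Gamma(K^*)\le\sigma^2(x)$. So $n^{-1/2}s$ is bounded in $\|\cdot\|_{r'}$ and tends to zero in $L^1$. By compactness of the Hölder embedding, $\|s\|_r\le(\eta n)^{1/2}$ for large $m$.

Now let $\eta\downarrow0$ and $r\uparrow\beta$, each time taking $m$ sufficiently large. We obtain $\{K_n\}$ with property (S) such that, along a subsequence,
$$\Gamma(K_n)\to v\ge\tau^2(x),\qquad\Gamma(K_n,\psi)\to v. \tag{3.12}$$
Lemma 3.4 proves (a).

(b) Let $\{P_n\}$ be local. By (ii) and (K$_x$), the bias under $P_n$ is $o(n^{-1/2})$. Put $g_n=n^{-1/2}K_n$, and suppose that $\max_{m\le n}\operatorname{Var}_{P_n}S_m(g_n)\to v'\in[0,\infty]$ along a subsequence. By Lemma 3.1(b) it suffices to show that $v'=v$.

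Let $B_1,\dots,B_{2J}$ be the sums of $g_n$ over consecutive blocks of length $\lfloor n/(2J)\rfloor$. The statistic $\sum_{j\le J}(B_{2j}-B_{2j-1})^2$ does not depend on the centering. By (3.1) and Lemma 3.1(b), it tends in law to $v\chi_J^2/J$ under $P$. Under $P_n$ it tends to $v'\chi_J^2/J$; if $v'=\infty$, apply the lemma after normalization. If $v'\ne v$, letting $J\to\infty$ slowly gives events with $P(E_n)\to1$ and $P_n(E_n)\to0$, contrary to (iii).

For the second assertion, take a sequence satisfying (K$_x$) with $\limsup\Gamma(K_n)<v$. A suitable convex combination of $K_n$ and $\psi$ then has $\Gamma$-value exactly $v$.

(c) The kernel of $\widehat F_n(x)$ tends to $\psi$ in $L^2$. By (b), $\widehat F_n(x)$ is regular with limit $\mathrm N(0,\sigma^2(x))$, and its efficiency implies $\tau(x)=\sigma(x)$.

If $\tau(x)=\sigma(x)$, then (3.12) gives $\Gamma(\psi-K_n)\to0$, and (2.2) follows from property (S).

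Finally, if (2.2) holds, then (3.11) and a diagonal argument show that the constant sequence $K_n=\psi$ has property (S) along a subsequence. Efficiency follows from Lemma 3.4. □

**Proof of Theorem 2.2.** Let $\{P_n\}$ be local, with quantiles $\xi^{(n)}$. By Theorem 2.1(b), $n^{1/2}(F_n(\xi_p)-F^{(n)}(\xi_p))$ is tight under $P_n$, and hence under $P$ by (iii). Therefore $F^{(n)}(\xi_p)-p=O(n^{-1/2})$. Since $f_n\to f$ uniformly,
$$\xi^{(n)}-\xi_p=-\big(F^{(n)}(\xi_p)-p\big)/f(\xi_p)+o(n^{-1/2}).$$
Thus $T_n\mapsto p-f(\xi_p)(T_n-\xi_p)$ is a bijection between regular estimators of $\xi_p$ and regular estimators of the d.f. at the fixed point $\xi_p$. It multiplies the limit variable by $-f(\xi_p)$.

In view of Theorem 2.1, it remains to check that $\hat\xi_{np}$ is regular with limit $\mathrm N(0,\sigma^2(\xi_p)/f^2(\xi_p))$. As in Degenhardt et al. (1996), put $c_n=\xi^{(n)}+yn^{-1/2}$ and note that $\hat\xi_{np}\le c_n$ iff $\widehat F_n(c_n)\ge p$. The proof of Theorem 2.1(b) applies at the points $c_n$, and $n^{1/2}(F^{(n)}(c_n)-p)\to yf(\xi_p)$. □

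**Proof of Theorem 2.3.** Suppose that $\rho=\rho_{n,r}(x)=O(w_n)$, and let $K_n$ attain the infimum within a factor $2$. The estimator
$$T_n=n^{-1}S_n(K_n)+x-\int K_n$$
has bias $O(\rho)$ under any local sequence. For $g_n=K_n/(n\rho)$ we have $|g_n|_n\le2$, so $\operatorname{Var}_PS_n(g_n)$ is bounded.

Suppose that $v_n=\max_{m\le n}\operatorname{Var}_{P_n}S_m(g_n)\to\infty$ along a subsequence, and let
$$E_n=\{|S_n(g_n)-\mathbb E_PS_n(g_n)|\le v_n^{1/4}\}.$$
Then $P(E_n)\to1$, while Lemma 3.1(b), applied to $g_n/v_n^{1/2}$ after centering, gives $P_n(E_n)\to0$. This contradicts (iii). Hence $v_n$ is bounded and $T_n$ has the required rate.

For the converse we use duality, as is customary for linear functionals (cf. Donoho and Liu, 1991). If the condition fails, there are $r_n\uparrow\beta$ and $\varepsilon_n\downarrow0$ with $\varepsilon_n\rho_{n,r_n}(x)/w_n\to\infty$ along a subsequence. With $\psi_x$ replaced by a bounded $u$, the infimum defining $\rho_{n,r_n}$ is a seminorm in $u$, bounded by both $|u|_n/n$ and $\|u\|_{-r_n}$. The Hahn–Banach theorem and (3.11) give $s_n$ with
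$$\int s_n=0,\quad\|s_n\|_{r_n}\le1,\quad n\Big|\int s_nu\Big|\le|u|_n\ \text{ for all }u,\quad\int s_n\psi_x=\rho_{n,r_n}(x).$$
Lemma 3.3, with $\theta_n=0$, provides a local sequence with marginals $f+\varepsilon_ns_n$. An estimator with rate $w_n$ would, by (iii), be within $O_P(w_n)$ of both $F(x)$ and $F(x)+\varepsilon_n\rho_{n,r_n}(x)$. This is impossible. □

**Proof of Theorem 2.4.** On the centered functions in $L^2(F)$ we have $\Gamma(g,u)=\langle\mathbf Gg,u\rangle$, where
$$\mathbf G=\mathbf I+\sum_{k\ge1}(\mathbf C_k+\mathbf C_k^*),\qquad\mathbf C_kg(y)=\mathbb E(g(X_k)\mid X_0=y).$$
The series converges in norm. In case (a) each $\mathbf C_k$ is Hilbert–Schmidt, so $\mathbf G-\mathbf I$ is compact. In case (b), $\mathbf C_1$ is self-adjoint with spectral radius less than one, so $\mathbf G=(\mathbf I+\mathbf C_1)(\mathbf I-\mathbf C_1)^{-1}$ is invertible. In both cases the range of $\mathbf G$ is closed and of finite codimension, and $\Gamma(g)\le C\langle\mathbf Gg,\mathbf Gg\rangle$.

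The functions $s/f$, with $s\in C^\infty[0,1]$ and $\int s=0$, form a dense subspace. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence for every $\varepsilon>0$ there is such an $s$ with $s/f=\mathbf Gg$ and $\Gamma(\psi_x-g)\le\varepsilon^2$. This gives
$$\Big|\Gamma(\psi_x,u)-\int su\Big|\le\varepsilon\Gamma(u)^{1/2}.$$
Letting $\varepsilon\to0$ slowly, we see that $K_n=\psi_x$ has property (S) along all $n$. Lemma 3.4 gives the factorization.

In case (c), repeat the proof of Lemma 3.4 with $K_n^j=\psi_{x_j}$ and $P_n=Q_{n,\theta_n}$, using Lemma 3.2 in place of Lemma 3.3.

The last assertion follows from Anderson's inequality, applied on finite sets increasing to a dense subset of $[0,1]$. □

**Proof of Theorem 2.5.** For $j\ge1$, let $E_j$ be the set of $v\in[0,1]$ whose binary digits in places $2^j+1,\dots,2^j+j$ all vanish. Put $A_j=E_j\setminus\bigcup_{i>j}E_i$. The sets $A_j$ are disjoint, membership of $A_j$ depends only on the digits after place $2^j$, and $A_j$ has measure $\alpha_j\ge2^{-j-1}$.

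On $A_j$, let $R$ interchange the first $2^{j-1}$ digits with the next $2^{j-1}$ digits. Elsewhere let $R$ be the identity. Up to null sets, $R$ is a measure-preserving involution, and its fixed points have measure at least $\prod_j(1-2^{-j})>0$.

Define a chain as follows. If $V_i<RV_i$, put $V_{i+1}=RV_i$. Otherwise draw $V_{i+1}$ afresh, uniformly from $\{v:v\le Rv\}$. The uniform law is stationary. From every state, the second step is a fresh draw with probability bounded below. This is Doeblin's condition, so $\varphi$ decreases exponentially. Put $X_i=F^{-1}(V_i)$.

The path consists of independent cycles $(v)$ or $(v,Rv)$, of lengths $1$ and $2$. If $\sigma(x)=0$, the sum of $\psi_x-F(x)$ over a cycle would vanish almost surely. Then $F(x)$ times each cycle length would be an integer. This is impossible for $0<x<1$, since the lengths are coprime.

It suffices to treat $r<\min(1,\beta)$. Let $j$ be the least index for which $N=2^{2^{j-1}}$ satisfies $N^r\ge n$. Then $2^j=O(\log n)$. Put $p=F(x)$, $p'=\lfloor Np\rfloor/N$ and
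$$u=\alpha_j^{-1}\mathbf 1_{A_j\cap[0,p')},\qquad g=p+u-u\circ R,\qquad K_n=g\circ F.$$
Then $\|K_n\|=O(\log n)$. The sum of $u-u\circ R$ over each cycle is zero, so $\Gamma(K_n)=0$.

On each interval $[i/N,(i+1)/N)$, both $u-\mathbf 1_{[0,p')}$ and $u\circ R-p'$ have integral zero. For the latter, note that $u\circ R$ does not depend on the first $2^{j-1}$ digits. Both functions have $L^1$-norm at most $2$. Therefore
$$\Big|\int(g-\mathbf 1_{[0,p]})h\Big|\le6N^{-r}\|h\|_r.$$
Apply this to $(h/f)\circ F^{-1}$, whose Hölder norm is at most $C\|h\|_r$. We get $|\int(K_n-\psi_x)h|\le Cn^{-1}\|h\|_r$ for all $h$. Hence (K$_x$) holds, $\tau(x)=0$, and $\rho_{n,r}(x)=O(n^{-1}\log n)$. □

**Proof of Theorem 2.6.** (a) Let $\varphi(k)\le1/8$, let $g$ satisfy $|g|\le1$ and have mean $\mu\ne0$, and let $b\ge0$. With $N=\lfloor2(2b+k+1)/|\mu|\rfloor+1$, we claim that
$$\mathbb P\Big(\max_{m\le n}|S_m(g)|\le b\Big)\le(7/8)^{\lfloor n/(N+k)\rfloor}. \tag{3.13}$$

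Suppose that $\mathbb P(\max_{m\le N}|S_m|>2b)\le\frac14$. Then, given any past, the sums move by more than $2b+k$ in the next $N$ steps with probability at most $\frac12$. The stopping argument of Lemma 3.1(a) gives
$$N|\mu|\le\mathbb E|S_N|\le2(2b+k+1),$$
contrary to the choice of $N$. Hence, in each of $\lfloor n/(N+k)\rfloor$ blocks of length $N$ separated by gaps $k$, the partial sums stay within $2b$ with conditional probability at most $\frac34+\frac18$. This proves (3.13).

Take $b=\log n$ and $g=\mathbf 1_I-\mathbf 1_{I'}$. A pair with $|\mu|>n^{-1}\log^3n$ is balanced with probability at most $\exp(-c'\log^2n)$, and there are $O(n^{12})$ pairs. Thus $F\in\mathscr G_n$ with the stated probability once $n$ is large. On that event, projecting $\widehat F_n(x)$ onto an interval containing $F(x)$ cannot increase its error.

(b) Let $R$ now be the map that changes every binary digit in an even place. Write $V_i=(a+v)/5$ with $a\in\{0,\dots,4\}$ and $v\in[0,1)$. If $a\in\{0,2,3\}$, put $V_{i+1}=(a+1+Rv)/5$. Otherwise draw $V_{i+1}$ afresh, uniformly from $[0,\frac15)\cup[\frac25,\frac35)$.

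The uniform law is stationary, and the cycles have lengths $2$ and $3$. From every state, the fifth step is a fresh draw with probability at least $\frac14$. As in the preceding proof, $\varphi$ decreases exponentially and $\sigma(x)>0$.

Up to null sets, $R$ maps each dyadic interval $D$ onto a dyadic interval $RD$ of the same length. For $a\in\{0,2,3\}$, call
$$I=F^{-1}((a+D)/5),\qquad I'=F^{-1}((a+1+RD)/5)$$
a *linked pair*. Call $i$ a *violation* if $\mathbf 1_I(X_i)\ne\mathbf 1_{I'}(X_{i+1})$ for some linked pair. Under $P$ there are almost surely no violations.

Under a local sequence, the probability of no violation among $i<n$ is bounded below, by (iii). Apply (3.13), with $b=0$, to the indicator of a violation, which is a function of $(X_i,X_{i+1})$. It follows that the expected number of violations is bounded. For a linked pair, $|S_m(\mathbf 1_I-\mathbf 1_{I'})|$ is at most one plus the number of violations.

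There are $O(n)$ linked pairs with $|D|\ge1/n$. With probability $1-O(1/n)$, no observation lies within $n^{-3}$ of any of their endpoints. So, with probability tending to one, all these pairs are balanced after their endpoints are rounded to $n^{-3}\mathbb Z$. We work on this event.

Let $G\in\mathscr G_n$, and put
$$\eta=n^{-1}\log^3n,\qquad h=(G'/f)\circ F^{-1}-1,\qquad h_a(v)=h((a+v)/5).$$
Then $\int h=0$ and $\|h\|_r\le C\log n$. For $a\in\{0,2,3\}$ and $|D|\ge1/n$,
$$\Big|\int_Dh_a-\int_{RD}h_{a+1}\Big|\le C\eta. \tag{3.14}$$

Let $|D|=2^{-i}\ge2/n$. The integral of $h_a$ over the right half of $D$, minus its integral over the left half, equals $\frac14|D|^2h_a'(\xi)$ for some $\xi\in D$. The map $R$ preserves the order of the two halves if $i$ is even and reverses it if $i$ is odd. Hence (3.14) gives, for almost every $v$,
$$|h_a'(v)-(-1)^ih_{a+1}'(Rv)|\le C(4^i\eta+2^{-i}\|h''\|).$$
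Use this for $i=j$ and $i=j+1$, and add and subtract. Each of the five pieces of $h$ occurs as some $h_a$ or $h_{a+1}$, so
$$\|h'\|\le C_1(4^j\eta+2^{-j}\|h''\|)\qquad\text{if }2^{-j}\ge4/n. \tag{3.15}$$

Taylor's formula and Markov's inequality for polynomials give the interpolation inequality
$$\|h''\|\le C_2(w^{-1}\|h'\|+w^{r-2}\|h\|_r),\qquad0<w\le1.$$
Take $w=\eta^{1/(r+1)}$, and take the least $j$ with $2^{-j}\le w/(2C_1C_2)$. For large $n$ this $j$ is allowed in (3.15), and we obtain
$$\|h'\|\le C(\eta w^{-2}+w^{r-1}\log n)\le Cn^{-(r-1)/(r+1)}\log^4n.$$
Since $\int h=0$, we have $\|G-F\|\le\|h\|\le\|h'\|$. This holds for every $G\in\mathscr G_n$. By (a), $F^{(n)}\in\mathscr G_n$ with probability tending to one, and both inequalities of (b) follow. □

## References

Beran, R. (1977). Estimating a distribution function. *Ann. Statist.* **5**, 400–404.

Berg, A. and D. Politis (2009). CDF and survival function estimation with infinite-order kernels. *Electron. J. Statist.* **3**, 1436–1454.

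Bickel, P.J., C.A.J. Klaassen, Y. Ritov and J.A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, Baltimore.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Chacón, J.E., P. Monfort and C. Tenreiro (2014). Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.* **84**, 223–230.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3**, 146–158.

Degenhardt, H.J.A., M.L. Puri, S. Sun and M.C.A. van Zuijlen (1996). Characterization of weak convergence for smoothed empirical and quantile processes under φ-mixing. *J. Statist. Plann. Inference* **53**, 285–295.

Donoho, D.L. and R.C. Liu (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

Dvoretzky, A., J. Kiefer and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27**, 642–669.

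Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerlandica* **37**, 73–83.

Golubev, G.K. and B.Y. Levit (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5**, 1–31.

Greenwood, P.E. and W. Wefelmeyer (1995). Efficiency of empirical estimators for Markov chains. *Ann. Statist.* **23**, 132–143.

Kessler, M., A. Schick and W. Wefelmeyer (2001). The information in the marginal law of a Markov chain. *Bernoulli* **7**, 243–266.

Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley, New York.

Millar, P.W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. Verw. Gebiete* **48**, 233–252.

Nadaraya, E.A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* **9**, 497–500.

Ney, P. and E. Nummelin (1987). Markov additive processes I. Eigenvalue properties and limit theorems. *Ann. Probab.* **15**, 561–592.

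Peligrad, M. (1985). An invariance principle for φ-mixing sequences. *Ann. Probab.* **13**, 1304–1313.

Penev, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* **27**, 105–123.

Samur, J.D. (1984). Convergence of sums of mixing triangular arrays of random vectors with stationary rows. *Ann. Probab.* **12**, 390–426.

Yukich, J.E. (1992). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **19**, 271–279.
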